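# Classification Reversal of Weighted Rule Ensembles: Hardness by Restriction

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Bonates and Morais Neto that it is $\mathcal{NP}$-complete to decide whether switching at most $k$ binary features changes the output of a weighted rule ensemble with rational weights. The proof observes that HITTING SET is already a special case of this problem: each set is one negative rule of weight 1, and nothing else is added. Two further rules give the result when a tied vote does not count as a reversal. A variant gives it for majority-vote forests of trees of depth at most two.

## 1 Introduction

Let $X_1,\ldots,X_n$ be binary features, and call a vector $\mathbf{x}\in\{0,1\}^n$ an *observation*. A *rule* $r$ is a conjunction of tests $(X_j=0)$ or $(X_j=1)$, together with a class $\text{sign}(r)\in\{-1,+1\}$ that makes it *negative* or *positive*. If $\mathbf{x}$ passes all the tests, we call $r$ *active* on $\mathbf{x}$ and put $r(\mathbf{x})=1$. Otherwise $r(\mathbf{x})=0$.

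A *weighted rule ensemble* $F=(R,w)$ is a finite set $R$ of rules with non-negative weights $w(r)$. Its score and its output on $\mathbf{x}$ are

$$\Delta(\mathbf{x})=\sum_{r\in R}w(r)\,\text{sign}(r)\,r(\mathbf{x}),\qquad F(\mathbf{x})=\text{sign}(\Delta(\mathbf{x})), \tag{1}$$

where $\text{sign}(0)=0$. So that an ensemble is a finite input, its weights are rational numbers written in binary.

For $S\subseteq\{1,\ldots,n\}$, let $\mathbf{x}^S$ be the observation that differs from $\mathbf{x}$ exactly at the indices in $S$. Theorem 4.2 of (Bonates and Morais Neto 2014) states that it is $\mathcal{NP}$-complete to decide whether $F(\mathbf{x}^S)\neq F(\mathbf{x})$ for some $S$ of at most a given size. The purpose of this paper is to simplify the proof.

Section 2 distinguishes two meanings of reversal, and Section 3 compares the proof with earlier ones. Section 4 proves the theorem under both meanings, Section 5 treats decision forests, and Section 6 concludes.

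## 2 Classification Reversal

Suppose that $F(\mathbf{x})\neq0$. We say that $S$ is a *reversal* if $F(\mathbf{x}^S)\neq F(\mathbf{x})$, and a *strict reversal* if $F(\mathbf{x}^S)=-F(\mathbf{x})$. The two notions differ only when the vote on $\mathbf{x}^S$ is tied, i.e., when $\Delta(\mathbf{x}^S)=0$.

Both occur in (Bonates and Morais Neto 2014). The problem is defined there by the first condition, while the proof uses the second, since it requires the active positive rules to outnumber the active negative ones. We therefore prove the theorem for both, and the result does not depend on how ties are treated.

## 3 Review of Previous Work

The reduction in (Bonates and Morais Neto 2014) starts from a HITTING SET instance with $m$ sets and writes one negative rule for each set. It then extends every rule to a decision tree, adds $m$ features and $2m$ rules on them, and raises the size bound by one. A reversal may use several of the new features, so a minimality step and an exchange argument are needed to recover a hitting set. We take the negative rules and the all-ones observation from that paper, and show that none of the later steps is needed.

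Short hardness proofs have since appeared for related models. In (Kantchelian, Tygar, and Joseph 2016), each of the $m$ clauses of a 3-SAT formula becomes a regression tree, with value $-m$ at the falsifying leaf and $1$ at the other leaves. In (Karlsson et al. 2018), HITTING SET is used for forests that classify time series. The closest idea is in (Barceló et al. 2020), where a graph is encoded as a formula whose models are its vertex covers, the formula is simulated by a multilayer perceptron, and features are switched in a constant observation. We use the same correspondence between covers and switched features.

Changing a prediction is also known to be hard for DNF classifiers (Audemard et al. 2021) and for decision sets with terms of bounded size (Ordyniak et al. 2024). The shortest route to the theorem that we can extract from these works goes through satisfiability. One negates the clauses to obtain rules, adds a lighter default vote for the other class, sets $k=n$, and treats separately the case in which the starting observation already satisfies the formula.

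The proof of Theorem 4.1 needs no intermediate formula or model, no default vote, no choice of weights, and no case distinction on the starting observation. The strict version adds only a constant vote. The saving is large relative to the original proof, and more modest relative to these later arguments, which are already short. Our contribution is this simplification: the encoding of sets by conjunctions is not new, and the method is the standard proof by restriction (Garey and Johnson 1979).

## 4 Complexity of Classification Reversal

We first state the two decision problems.

RULE ENSEMBLE CLASSIFICATION REVERSAL (RECR)
INPUT: An ensemble $F=(R,w)$ on $n$ binary features, an observation $\mathbf{x}$, and an integer $k\geq1$.
QUESTION: Does $F(\mathbf{x}^S)\neq F(\mathbf{x})$ hold for some set $S$ of at most $k$ indices?

HITTING SET
INPUT: A family $\mathcal{C}$ of $m$ subsets of $\{1,\ldots,n\}$ and an integer $k\geq1$.
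QUESTION: Does some set $S\subseteq\{1,\ldots,n\}$ of size at most $k$ meet all members of $\mathcal{C}$?

The only result we use is that HITTING SET is $\mathcal{NP}$-complete even when every member of $\mathcal{C}$ has two elements, in which case it is VERTEX COVER (Karp 1972). We work with such instances and assume $m\geq2$ and $k<n$, since otherwise the answer is trivially 'yes'. We write $u(S)$ for the number of members of $\mathcal{C}$ disjoint from $S$.

**Theorem 4.1** *RECR is $\mathcal{NP}$-complete, even when every rule has weight 1 and two tests.*

**Proof** The problem is in $\mathcal{NP}$, because a proposed set $S$ is checked by counting its elements and evaluating (1) at $\mathbf{x}$ and $\mathbf{x}^S$.

Given a HITTING SET instance, keep $n$ and $k$, let $\mathbf{x}=(1,\ldots,1)$, and take for each $C\in\mathcal{C}$ the negative rule $\bigwedge_{j\in C}(X_j=1)$ with weight 1. This rule is active on $\mathbf{x}^S$ exactly when $S\cap C=\emptyset$. Hence

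$$\Delta(\mathbf{x}^S)=-u(S). \tag{2}$$

Since $u(\emptyset)=m>0$, we have $F(\mathbf{x})=-1$. Thus $F(\mathbf{x}^S)\neq F(\mathbf{x})$ if and only if $u(S)=0$, i.e., if and only if $S$ is a hitting set. ∎

Let STRICT RECR be the same problem with a strict reversal required.

**Corollary 4.2** *STRICT RECR is $\mathcal{NP}$-complete, even when every rule has weight 1 and one or two tests.*

**Proof** Membership in $\mathcal{NP}$ is checked as before. Add to the ensemble above the positive rules $(X_1=0)$ and $(X_1=1)$, each with weight 1. Exactly one of them is active on any observation, so $\Delta(\mathbf{x}^S)=1-u(S)$. This is negative for $S=\emptyset$, since $m\geq2$, and it is positive exactly when $S$ is a hitting set. ∎

If the two added rules have weight $1/2$ instead, the score $1/2-u(S)$ never vanishes. This one ensemble, which has no ties, then proves both problems hard at once.

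In all these instances the sets sought are precisely the hitting sets. Finding a smallest reversal, strict or not, is therefore $\mathcal{NP}$-hard.

## 5 A Variant of the Basic Reduction

The ensembles built in (Bonates and Morais Neto 2014) come from decision forests. This property is not part of the theorem, but it can also be obtained without new features or an exchange argument.

A *majority-vote forest* is a list of decision trees with leaves labeled $\pm1$. Each root-to-leaf path gives a rule of weight 1, and repeated rules are counted with multiplicity, as in that paper. The score $\Delta$ is then the sum of the votes of the trees.

Hardness for forests of trees of bounded size is known (Ordyniak et al. 2024), as is a linear-time conversion of CNF formulas into forests (Audemard et al. 2022). The construction below is a version of that conversion which avoids padding the forest with constant trees.

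**Proposition 5.1** *RECR and STRICT RECR are $\mathcal{NP}$-complete for majority-vote forests consisting of an odd number of non-constant trees of depth at most two.*

**Proof** Membership in $\mathcal{NP}$ is checked as before. Take $\mathcal{C}$, $k$ and $\mathbf{x}$ as in Theorem 4.1.

For the first member $\{a,b\}$ of $\mathcal{C}$, use one tree that votes $-1$ exactly when $X_a=X_b=1$. Its vote on $\mathbf{x}^S$ is $1$ if $S$ meets $\{a,b\}$, and $-1$ otherwise.

For every other member $\{a,b\}$, use two trees. One votes $+1$ exactly when $X_a=0$, and the other votes $+1$ exactly when $X_a=1$ and $X_b=0$. Their votes on $\mathbf{x}^S$ sum to $0$ if $S$ meets $\{a,b\}$, and to $-2$ otherwise.

These $2m-1$ trees are non-constant, have depth at most two, and give

$$\Delta(\mathbf{x}^S)=1-2u(S). \tag{3}$$

So $F(\mathbf{x}^S)=+1$ if $S$ is a hitting set, and $F(\mathbf{x}^S)=-1$ for every other $S$, including $S=\emptyset$. The reversals and the strict reversals are therefore exactly the hitting sets. ∎

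## 6 Conclusions

The hardness of classification reversal follows from identity (2): with one negative rule per set, the score is minus the number of sets that the switched features miss. Strict reversal needs only a constant vote in addition, and identity (3) handles majority-vote forests. Each of these reductions preserves the ground set, the size bound and the solutions of the HITTING SET instance.

## References

Audemard, G.; Bellart, S.; Bounia, L.; Koriche, F.; Lagniez, J.-M.; and Marquis, P. 2021. On the Computational Intelligibility of Boolean Classifiers. In *Proceedings of KR*. arXiv:2104.06172.

Audemard, G.; Bellart, S.; Bounia, L.; Koriche, F.; Lagniez, J.-M.; and Marquis, P. 2022. Trading Complexity for Sparsity in Random Forest Explanations. In *Proceedings of AAAI*. arXiv:2108.05276.

Barceló, P.; Monet, M.; Pérez, J.; and Subercaseaux, B. 2020. Model Interpretability through the Lens of Computational Complexity. In *Proceedings of NeurIPS*. arXiv:2010.12265.

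Bonates, T. O., and Morais Neto, J. W. V. 2014. Reversing the Classification of Weighted Rule Ensembles. In *International Symposium on Artificial Intelligence and Mathematics (ISAIM)*.

Garey, M. R., and Johnson, D. S. 1979. *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W. H. Freeman.

Kantchelian, A.; Tygar, J. D.; and Joseph, A. D. 2016. Evasion and Hardening of Tree Ensemble Classifiers. In *Proceedings of ICML*. arXiv:1509.07892.

Karlsson, I.; Rebane, J.; Papapetrou, P.; and Gionis, A. 2018. Explainable Time Series Tweaking via Irreversible and Reversible Temporal Transformations. In *Proceedings of ICDM*. arXiv:1809.05183.

Karp, R. M. 1972. Reducibility among Combinatorial Problems. In *Complexity of Computer Computations*, 85–103. Plenum Press.

Ordyniak, S.; Paesani, G.; Rychlicki, M.; and Szeider, S. 2024. Explaining Decisions in ML Models: A Parameterized Complexity Analysis. In *Proceedings of KR*. arXiv:2407.15780.
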